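# Horizon-Free Convergence of Annealed Policy Iteration in Markov Games and Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pollatschek–Avi-Itzhak (PAI) algorithm improves both players' policies at once and evaluates them with one linear solve. It is fast in practice but may cycle, and the guarantees of its convergent variants grow with the horizon. We show that PAI needs no line search, lookahead, or safeguard when it is regularized by relative entropy and the temperature is lowered gradually. If the total reward is at most $R$, the resulting method solves a Markov game or a convex s-rectangular robust MDP at temperature $\tau$ to accuracy $\epsilon$ in $O(R/\tau+\log\log(\tau/\epsilon))$ iterations. This bound is independent of the discount factor and of the numbers of states and actions. Further cooling solves the unregularized model at the rate of value iteration, up to a logarithmic factor. We also prove that faster cooling can make the method cycle, and that no deterministic algorithm based on Bellman backups and policy evaluations improves on $R/\tau$ with a bound independent of the size and horizon.

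## 1 Introduction

Zero-sum Markov games (MGs) describe an agent who faces a strategic opponent (Shapley 1953). In robust MDPs (RMDPs), the opponent instead selects the transition probabilities (Wiesemann, Kuhn, and Rustem 2013). Value iteration solves both models, but its cost is proportional to the horizon $H=1/(1-\gamma)$, where $\gamma$ is the discount factor.

Policy iteration is attractive because one policy evaluation accounts for the entire horizon. Its most direct two-player version is PAI (Pollatschek and Avi-Itzhak 1969), which is Newton's method for the Bellman equation. PAI may cycle (van der Wal 1978), and Badger, Huang, and Petrik (2025) showed that the line search of Filar and Tolwinski (1991) does not repair it. Their algorithm, RCPI, restores convergence by falling back on value iteration. Its guarantee therefore comes from the fallback and does not show that evaluations help.

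This paper determines what joint policy evaluations can guarantee. We charge each player $\tau$ times the relative entropy of its policy from a reference policy, and we raise $\beta=1/\tau$ gradually from zero. Two quantities govern the analysis: a bound $R$ on the total reward and a bound $\Lambda$ on the total relative entropy. Our contributions are as follows.

First, we identify the safe cooling rate up to a universal constant. Increments of $\beta$ below a small multiple of $1/R+\beta/\Lambda$ keep PAI in its region of quadratic convergence. One increment above a large multiple can trap it in a cycle.

Second, and most importantly, we show that *Annealed Joint Policy Iteration* (AJPI) reaches the quadratic regime at temperature $\tau$ after
$$O\Big(1+\Lambda\log\Big(1+\frac{R}{\tau\Lambda}\Big)\Big)\;\le\;O(1+R/\tau)$$
iterations. For example, a regularized win-or-lose game takes $O(1/\tau)$ linear solves however long its plays are. The proof rests on a Newton decrement for Bellman equations whose quadratic convergence has universal constants.

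Third, we prove a matching lower bound for all deterministic algorithms that access the transitions through backups and evaluations.

We count iterations with exact arithmetic and exact solutions of the one-stage problems. The improvement over value iteration occurs when $R/\tau$ or $\Lambda$ is small relative to $H$. For general unregularized games, our lower bound rules out such an improvement.

Section 2 reviews earlier work, and Section 3 defines the models. Section 4 shows that fast annealing fails. Section 5 presents AJPI and the main theorem, and Section 6 establishes its optimality. All proofs are in the appendix.

## 2 Prior Work: Newton Methods for MGs and RMDPs

Convergent variants of policy iteration weaken or supplement the joint Newton step. Hoffman and Karp (1966) optimize the opponent during each evaluation, and Ho, Petrik, and Wiesemann (2021) do so approximately. Winnicki and Srikant (2023) add lookahead, and RCPI adds a residual test. Their guarantees rest on the contraction factor $\gamma$. Pérolat et al. (2016) study damped Newton steps and point out the gap in the Filar–Tolwinski proof.

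Entropy regularization leads to logit equilibria (McKelvey and Palfrey 1995), which have been traced numerically in stochastic games (Eibelshäuser and Poensgen 2019). Cen, Wei, and Chi (2021) and Zeng, Doan, and Romberg (2022) analyze first-order methods for regularized MGs, with bounds that grow with $H$. In regularized MDPs, policy iteration eventually converges quadratically (Cen et al. 2022; Liu, Li, and Wei 2024), but these analyses first require a contraction phase of length at least proportional to $H$. To our knowledge, the bound $O(R/\tau)$ is new even for MDPs.

A recent algorithm of OpenAI (2026), explained by Fearnley (2026), finds fixed points of $L_\infty$ contractions in polynomial time, and so needs only logarithmic dependence on $H$. Its dependence on the number of states $S$ is large: the version of Lu, Xiao, and Fang (2026) has a bound of order $S^{60}$ on the number of operator calls. Known lower bounds for value iteration assume that the iterates stay in a linear span (Goyal and Grand-Clément 2023; Lee and Ryu 2023) and do not permit policy evaluations.

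Several of our tools have precedents. Lowering a smoothing parameter during Newton's method is standard for complementarity problems (Qi, Sun, and Zhou 2000). Path following with a Newton decrement is due to Nesterov and Nemirovskii (1994). Lemma B.2 is a total-variance bound in the style of Azar, Munos, and Kappen (2013). Lemma B.3 is a discrete counterpart of the stability of BMO norms under a change of measure (Kazamaki 1994). The closest idea is that of Tevzadze (2008), who uses this stability to solve quadratic backward stochastic differential equations by adding the terminal payoff in small pieces.

## 3 Preliminaries: Regularized MGs and Robust MDPs

### 3.1 Notation

Absolute values, squares, and inequalities of vectors are elementwise, and logarithms are natural. The set of distributions on a finite set $\mathcal Z$ is $\Delta^{\mathcal Z}$. We write $\mathrm{KL}$ for relative entropy and $h(\rho,\rho')=\|\sqrt\rho-\sqrt{\rho'}\|_2$ for Hellinger distance. Recall that $h^2\le\mathrm{KL}$.

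### 3.2 Markov Games and Robust MDPs

One model covers both settings. Each state $s$ in a finite set $\mathcal S$ has finite action sets $\mathcal A_s,\mathcal B_s$, of sizes at most $A,B$. The maximizer selects $x\in\Delta^{\mathcal A_s}$. The minimizer selects $y=(y_a)_{a}$ from a nonempty compact convex set $\mathcal Y_s\subseteq(\Delta^{\mathcal B_s})^{\mathcal A_s}$. The pair $(a,b)$ is drawn with probability $(x\otimes y)_{ab}=x_ay_{ab}$. The reward is $r(s,a,b)$, and the next state has distribution $p(s,a,b)$.

In an MG, $\mathcal Y_s$ consists of all $y$ for which $y_a$ does not depend on $a$. In an s-rectangular RMDP, $b$ is the next state and $\mathcal Y_s$ is the ambiguity set.

A stationary policy pair $z=(\pi,\sigma)$ induces distributions $\rho^z_s=\pi(s)\otimes\sigma(s)$, expected rewards $r^z$, and a transition matrix $P^z$. For $\gamma\in(0,1)$, let $G^z=(I-\gamma P^z)^{-1}$. The value of $z$ is $v^z=G^zr^z$. The *occupancy norm* of $g\in\mathbb R^{\mathcal S}$ is
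$$\|g\|_z:=\big\|G^z|g|\big\|_\infty .$$
It satisfies $\|g\|_\infty\le\|g\|_z\le H\|g\|_\infty$. A pair is an *$\epsilon$-saddle point* if, from every initial state, neither player gains more than $\epsilon$ by changing its policy.

### 3.3 Regularization

Fix references $\bar x_s>0$ and $\bar y_s\in\mathcal Y_s$, where the support of $\bar y_s$ contains that of every point in $\mathcal Y_s$. Define
$$c^1_s(x)=\mathrm{KL}(x\|\bar x_s),\qquad c^2_s(x,y)=\sum_ax_a\,\mathrm{KL}(y_a\|\bar y_{s,a}),\qquad c_s=c^2_s-c^1_s,$$
and $L_s=\max c_s^1+\max c_s^2$. Let $c^z$ be the vector with entries $c_s(\pi(s),\sigma(s))$.

Throughout, $R>0$ and $\Lambda\ge1$ are numbers such that, for all $z$ and $s$,
$$|r|\le R,\qquad \mathbb E^s_z\sum_{t\ge0}\gamma^t|r(s_t,a_t,b_t)|\le R,\qquad \mathbb E_z^s\sum_{t\ge0}\gamma^tL_{s_t}\le\Lambda. \tag{1}$$
One can always take $R=H\max|r|$. If the only reward is a single payoff in $[-1,1]$, one can take $R=1$.

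In an MG with uniform references, $\Lambda=\max\{1,H\log(AB)\}$ is valid, and states without a choice contribute nothing. In an RMDP, take $\bar x_s$ uniform and let $\bar y_s$ be the average, over $(a,b)$, of points of $\mathcal Y_s$ that maximize $y_{ab}$. Then $L_s\le\log(A^2S)$.

The regularized value at temperature $\tau>0$ is $v^z+\tau G^zc^z$. We multiply it by $\beta=1/\tau$ and work with
$$u^z_\beta:=G^z(\beta r^z+c^z),$$
which is also defined at $\beta=0$. For an array $q$ and a vector $u$, define
$$f^q_s(x,y):=\langle x\otimes y,q\rangle+c_s(x,y),\qquad q_s(\beta,u)_{ab}:=\beta r(s,a,b)+\gamma\,p(s,a,b)^{\mathsf T}u .$$
The function $f_s^q$ is continuous, strictly concave in $x$, and convex in $y$. Every best response $x$ is positive, and $f_s^q$ is strictly convex in $y$ at positive $x$. It therefore has a unique saddle point.

Let $\mathfrak T_\beta u$ and $\mathfrak B_\beta u$ collect, over all states, the saddle values and saddle points for the arrays $q_s(\beta,u)$. By Shapley's argument, $\mathfrak T_\beta$ is a monotone $\gamma$-contraction, and its fixed point $u^\star_\beta$ is the scaled value of the regularized model. For $z=\mathfrak B_\beta u$,
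$$u^z_\beta=u+G^z(\mathfrak T_\beta u-u). \tag{2}$$
Thus, evaluating the greedy pair is a full Newton step.

## 4 Fast Annealing May Not Converge

Given a schedule $0=\beta_0\le\beta_1\le\cdots$, annealed PAI starts from $u^0=0$ and the reference pair $z^0=\mathfrak B_00$, and iterates
$$u^{k+1}=u^{z^k}_{\beta_{k+1}},\qquad z^{k+1}=\mathfrak B_{\beta_{k+1}}u^{k+1}. \tag{3}$$
Regularization removes the kinks that stop the Filar–Tolwinski line search. By itself, however, it does not prevent cycling.

**Example 4.1.** In state $s_1$, the maximizer chooses a row and the minimizer chooses a column of the following table, where $\theta>0$. Each of the first two columns lists a reward and a *continuation weight*, which is $\gamma$ times the probability of staying in $s_1$. The remaining probability leads to an absorbing state with no rewards or choices. The third column leaves $s_1$ permanently. References are uniform.

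| | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|
| $a_1$ | $3\theta,\ 3/4$ | $6\theta,\ 1/4$ | exit |
| $a_2$ | $2\theta,\ 3/4$ | $\theta,\ 3/4$ | exit |

The first two columns are van der Wal's (1978) cycling example. We design the exit so that one change of temperature turns it from attractive to unattractive and pushes the iteration into the cycle.

**Theorem 4.2.** *There is a universal constant $C$ with the following property. Let $R>0$ and $\Lambda\ge8$. Suppose that a schedule satisfies*
$$\beta_{k+1}-\beta_k\ge C\Big(\frac1R+\frac{\beta_k}{\Lambda}\Big)$$
*for some $k$, and is constant from index $k+1$ on. Then there is an MG with at most three states that satisfies (1) and on which iteration (3) oscillates forever.*

The theorem places no condition on the earlier increments. Cooling slowly beforehand does not make a large step safe.

## 5 AJPI: Annealed Joint Policy Iteration

AJPI uses increments of the largest order that Theorem 4.2 allows. Each iteration consists of one joint evaluation and one greedy step, and no step is damped or rejected.

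> **Algorithm 1: AJPI**
>
> **Input:** bounds $R,\Lambda$; target temperature $\tau\ge0$, with $1/0=\infty$
>
> 1. $\beta_0\gets0$; $z^0\gets$ the reference pair
> 2. **for** $k=0,1,2,\dots$ **do**
> 3. $\quad\beta_{k+1}\gets\min\big\{1/\tau,\ \beta_k+\frac1{500}\big(\frac1R+\frac{\beta_k}\Lambda\big)\big\}$
> 4. $\quad u^{k+1}\gets(I-\gamma P^{z^k})^{-1}(\beta_{k+1}r^{z^k}+c^{z^k})$
> 5. $\quad z^{k+1}\gets\mathfrak B_{\beta_{k+1}}u^{k+1}$

The following theorem is our main result. In it, $C^i(z)$ is the vector of expected discounted sums of $c^i$ under $z$.

**Theorem 5.1.** *Consider any model that satisfies (1), and let $z^k=(\pi^k,\sigma^k)$ be generated by AJPI.*

*(i) Suppose that $\tau>0$, and let*
$$K=\Big\lceil501\,\Lambda\log\Big(1+\frac R{\tau\Lambda}\Big)\Big\rceil\le\Big\lceil\frac{501R}{\tau}\Big\rceil .$$
*For every $j\ge0$, the pair $z^{K+j}$ is a $2^{-2^j}\tau$-saddle point of the regularized model, and $\tau u^{K+j}$ is within $2^{-2^j}\tau$ of its value in every state.*

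*(ii) Suppose that $\tau=0$. For every $k\ge1$ and all $\pi,\sigma$,*
$$v^{\pi,\sigma^k}-v^{\pi^k,\sigma}\le\frac{C^1(\pi,\sigma^k)+C^2(\pi^k,\sigma)+1}{\beta_k},\qquad \beta_k\ge\frac{k}{500R}.$$
*Moreover, $z^k$ is an $\epsilon$-saddle point of the unregularized model whenever $k\ge501\,\Lambda\log(1+3R/\epsilon)$.*

For comparison, value iteration needs order $H$ backups to halve its error even with one state, one action, and reward $R/H$. In a turn-based game with at most $A$ actions per state, line 5 is a softmax. Part (i) then gives $O\big((1+R/\tau+j)(S^3+S^2A)\big)$ operations, counting exponentials and logarithms, for every $\gamma$. For MGs, part (ii) matches RCPI's iteration bound up to a factor $O(\log(AB))$, and improves on it when $\Lambda\ll H$.

The proof measures the Bellman residual along the play of the current greedy pair. Define the *Newton decrement*
$$\lambda(\beta,u):=\|\mathfrak T_\beta u-u\|_z,\qquad z=\mathfrak B_\beta u .$$

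**Lemma 5.2.** *Let $z=\mathfrak B_\beta u$ and $\lambda=\lambda(\beta,u)\le1/100$. Let $\beta'=(1+\delta)\beta+\eta$, where $\delta\Lambda$ and $\eta R$ lie in $[0,1/500]$. With $m=(1+\delta)\lambda+\eta R+\delta\Lambda$,*
$$\lambda(\beta',u^z_{\beta'})\le18m^2+2\delta\Lambda\le1/100 .$$
*In particular, at a fixed temperature the new decrement is at most $18\lambda^2$.*

The horizon disappears for two reasons. The error of a Newton step at one state is bounded by a conditional variance, and these variances sum to $O(m^2)$ along an entire play. The same variances bound the change in the policies, which makes the old and new occupancy norms comparable. Neither argument needs the values to improve monotonically.

The decrement also provides a stopping rule without the usual factor $H$.

**Proposition 5.3.** *Let $\lambda=\lambda(\beta,u)\le1/100$ and $(\pi,\sigma)=\mathfrak B_\beta u$. Then $\|u-u_\beta^\star\|_\infty\le2\lambda$, and for all $\pi',\sigma'$,*
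$$u_\beta^{\pi',\sigma}-22\lambda^2\le u_\beta^{\pi,\sigma}\le u_\beta^{\pi,\sigma'}+22\lambda^2 .$$

The decrement can be computed with one linear solve. An implementation may therefore try a larger increment of $\beta$ and keep it if the new decrement is at most $1/100$. Lemma 5.2 guarantees that the increment in line 3 always passes this test.

## 6 Optimality of AJPI

Consider algorithms that know the whole model except its transition probabilities, which they access through two kinds of queries.

- A *backup* submits any vector $w$ and receives $p(s,a,b)^{\mathsf T}w$ for all $s,a,b$.
- An *evaluation* submits any policy pair $z$ and any vector $g$, and receives $G^zg$.

Computation between queries is unrestricted. Value iteration, PAI, Hoffman–Karp, and RCPI can all be implemented in this way. AJPI uses two queries per iteration.

**Theorem 6.1.** *Fix $\gamma\in[1/2,1)$, $R>0$, and $\tau>0$. Consider MGs with two actions per player, uniform references, and reward bound $R$. Suppose that a deterministic algorithm makes at most $k$ queries on every such game and estimates the regularized value of the initial state within $\tau$. Then*
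$$k\ge\frac H2\log\Big(1+\frac R{2\tau H}\Big)-1 .$$
*If it instead estimates the unregularized value within $\epsilon$, then $k\ge\frac H2\log\frac R{2\epsilon}-1$.*

These games admit $\Lambda=H\log4$, so both iteration counts in Theorem 5.1 are optimal up to constants. When $H\ge R/\tau$, the first lower bound is at least $R/(6\tau)-1$. The games in the proof have exponentially many states in $k$. The theorem therefore concerns bounds that do not depend on $S$.

## 7 Conclusion

Annealing makes the full joint Newton step converge in both MGs and RMDPs. For regularized models, the number of steps is controlled by the ratio of total reward to temperature, and the horizon plays no role. Both the cooling rate and the iteration count are optimal in order.

Badger, Huang, and Petrik (2025) asked for a repair that retains the Newton interpretation and the squared $L_2$ residual. AJPI retains the former but uses a different norm, so it does not settle that exact question. We have not optimized the constants or tested the method numerically, and the lower bound does not cover randomized algorithms.

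## References

Azar, M. G.; Munos, R.; and Kappen, H. J. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.

Badger, K.; Huang, J.; and Petrik, M. 2025. Convergence of fast policy iteration in Markov games and robust MDPs. arXiv preprint.

Cen, S.; Cheng, C.; Chen, Y.; Wei, Y.; and Chi, Y. 2022. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research* 70.

Cen, S.; Wei, Y.; and Chi, Y. 2021. Fast policy extragradient methods for competitive games with entropy regularization. *NeurIPS*.

Csiszár, I. 1975. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3.

Eibelshäuser, S.; and Poensgen, D. 2019. Markov quantal response equilibrium and a homotopy method for computing and selecting Markov perfect equilibria of dynamic stochastic games. Working paper.

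Fearnley, J. 2026. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217.

Filar, J. A.; and Tolwinski, B. 1991. On the algorithm of Pollatschek and Avi-Itzhak. In *Stochastic Games and Related Topics*.

Goyal, V.; and Grand-Clément, J. 2023. A first-order approach to accelerated value iteration. *Operations Research* 71.

Ho, C. P.; Petrik, M.; and Wiesemann, W. 2021. Partial policy iteration for $L_1$-robust Markov decision processes. *JMLR* 22.

Hoffman, A. J.; and Karp, R. M. 1966. On nonterminating stochastic games. *Management Science* 12.

Kazamaki, N. 1994. *Continuous Exponential Martingales and BMO*. Springer.

Lee, J.; and Ryu, E. K. 2023. Accelerating value iteration with anchoring. *NeurIPS*.

Liu, J.; Li, W.; and Wei, K. 2024. Elementary analysis of policy gradient methods. arXiv preprint.

Lu, T.; Xiao, H.; and Fang, Q. 2026. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463.

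McKelvey, R. D.; and Palfrey, T. R. 1995. Quantal response equilibria for normal form games. *Games and Economic Behavior* 10.

Nemirovski, A.; and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y.; and Nemirovskii, A. 1994. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

OpenAI. 2026. Strongly polynomial linear programming. Preprint.

Pérolat, J.; Piot, B.; Geist, M.; Scherrer, B.; and Pietquin, O. 2016. Softened approximate policy iteration for Markov games. *ICML*.

Pollatschek, M. A.; and Avi-Itzhak, B. 1969. Algorithms for stochastic games with geometrical interpretation. *Management Science* 15.

Qi, L.; Sun, D.; and Zhou, G. 2000. A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. *Mathematical Programming* 87.

Shapley, L. S. 1953. Stochastic games. *PNAS* 39.

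Tevzadze, R. 2008. Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Processes and their Applications* 118.

van der Wal, J. 1978. Discounted Markov games: Generalized policy iteration method. *Journal of Optimization Theory and Applications* 25.

Wiesemann, W.; Kuhn, D.; and Rustem, B. 2013. Robust Markov decision processes. *Mathematics of Operations Research* 38.

Winnicki, A.; and Srikant, R. 2023. A new policy iteration algorithm for reinforcement learning in zero-sum Markov games. arXiv preprint.

Zeng, S.; Doan, T.; and Romberg, J. 2022. Regularized gradient descent ascent for two-player zero-sum Markov games. *NeurIPS*.

## A Additional Material for Section 4

### A.1 Proof of Theorem 4.2

This proof uses results from Appendix B, which do not depend on it. Write $\beta=\beta_k$, $\beta'=\beta_{k+1}$, and $\mu=\min\{\beta R,\Lambda\}$. The hypothesis gives
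$$\beta'R\ge C,\qquad\text{and}\qquad \beta'-\beta\ge C\beta/\mu\quad\text{if }\beta>0. \tag{4}$$
All limits and $o(1)$ terms refer to $C\to\infty$ and are uniform in the other parameters, including the iteration index.

We use Example 4.1, with $\theta$ and the exit chosen below so that $\beta'\theta\to\infty$. Let $E_j$ be the common entry in the third column of $q_{s_1}(\beta_j,u^j)$. Evaluating $z^j$ gives
$$u^{j+1}_{s_1}=\frac{\beta_{j+1}\hat r+\omega E_{j+1}+c}{1-\kappa}. \tag{5}$$
Here, under $z^j$, the number $\hat r\ge0$ is the expected reward from the first two columns, $\omega$ is the exit probability, $c\in[-\log2,\log3]$ is the regularization term, and $\kappa$ is the expected continuation weight. Note that $1-\kappa\ge\max\{\omega,1/4\}$.

**The cycle.** Put $w_j=u^j_{s_1}/(\beta'\theta)$ and $e_j=E_j/(\beta'\theta)$. We claim that it suffices to arrange
$$w_{k+1}\in[11,21],\qquad e_j\in[20,40]\quad\text{for all }j>k. \tag{6}$$
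For $j>k$, the stage array at $s_1$ is $\beta'\theta Q$, where
$$Q=\begin{pmatrix}3+\frac34w_j&6+\frac14w_j&e_j\\[2pt]2+\frac34w_j&1+\frac34w_j&e_j\end{pmatrix}.$$
If $w_j\in[11,21]$, then $(a_2,b_2)$ is a saddle point of $Q$ at which every unilateral deviation loses at least $1/2$. If $w_j\in[3,5]$, the same holds for $(a_1,b_1)$.

Let $(a,b)$ be this pure pair and $(x,y)$ the regularized saddle point, with $y$ viewed as a distribution on columns. The saddle inequalities for $(x,y)$ give
$$\tfrac12\big[(1-x_a)+(1-y_b)\big]\le(Qy)_a-(x^{\mathsf T}Q)_b\le\frac{\log6}{\beta'\theta}=o(1).$$
By (5), $w_{j+1}=4+o(1)$ in the first case and $w_{j+1}=12+o(1)$ in the second. For large $C$, the iterates therefore alternate between the two intervals forever.

It remains to arrange (1) and (6). The expected discounted number of visits to $s_1$ is at most $4$. These visits contribute at most $24\theta$ to the total reward, excluding the exit, and at most $4\log6<7.2$ to the total of $L$.

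**Case 1: $\mu<\sqrt C$.** Take $\gamma=3/4$ and $\theta=C^{1/4}/\beta'$. The exit pays $20\theta$ and leads to the absorbing state. The total reward is at most $R_0=44\theta$, and $R_0\le R$ for large $C$ by (4). Thus (1) holds, and $e_j=20$ for all $j>k$.

By (4), $\beta\le\beta'/\sqrt C$, so $\xi:=\beta R_0=o(1)$. Apply Lemma 5.2 to the first $k$ steps, with reward bound $R_0$ and $\delta=0$. The initial decrement is zero and $18(2\xi)^2\le\xi$, so induction gives $\lambda(\beta,u^k)\le\xi$.

Either player can use its reference policy at no cost, so $\|u^\star_\beta\|_\infty\le\xi$. Proposition 5.3 now gives $\|u^k\|_\infty\le3\xi$. Hence the stage array is $o(1)$, and Lemma B.1 with $q=0$ shows that $z^k$ is within $o(1)$ of uniform. Equation (5) gives $w_{k+1}=104/7+o(1)$, which proves (6).

**Case 2: $\mu\ge\sqrt C$.** Here $\beta>0$ and $k\ge1$. Let $n=\mu/7$ and $\gamma=\max\{3/4,1-1/n\}$. Add a state $s_2$ in which only the maximizer has a choice. Its two actions have rewards $0$ and $-2/\beta$, and both have continuation weight $1-1/n$. The remaining probability leads to the absorbing state.

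At inverse temperature $t$, the scaled value of $s_2$ is the convex decreasing function
$$\Phi(t)=n\log\frac{1+e^{-2t/\beta}}2 .$$
The greedy policy at $s_2$ does not depend on $u$, so $z^j$ is optimal there at $t=\beta_j$. Its scaled value is affine in $t$ and at most $\Phi(t)$. Therefore,
$$u^{j+1}_{s_2}=\Phi(\beta_j)+\Phi'(\beta_j)(\beta_{j+1}-\beta_j). \tag{7}$$

Set $\alpha=-\Phi(\beta)/\beta$ and $\alpha'=\alpha+\Phi'(\beta)$. Direct calculation gives $\beta\alpha/n\in(0.56,0.57)$ and $\beta\alpha'/n\in(0.32,0.33)$, so $\alpha\le2\alpha'$. Let the exit pay $\gamma\alpha$ and lead to $s_2$, and choose
$$\theta=\frac{\gamma\alpha'(\beta'-\beta)}{20\beta'} .$$
The total absolute reward is at most $24\theta+\alpha+2n/\beta\le5n/\beta\le R$. The total of $L$ is at most $7.2+n\log2\le\Lambda$. Thus (1) holds. By (4),
$$\mu\,\frac{\beta'-\beta}{\beta'}\ge\tfrac12\min\{\mu,C\}\ge\tfrac12\sqrt C,$$
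so $\beta\theta\to\infty$.

We have $E_j=\gamma(\alpha\beta_j+u^j_{s_2})$. Equation (7) and convexity give $E_k\le0$ and $E_{k+1}=20\beta'\theta$. For $j\ge k+2$, convexity and monotonicity give
$$E_{k+1}\le E_j=\gamma\big(\alpha\beta'+\Phi(\beta')\big)\le\gamma\alpha(\beta'-\beta)\le2E_{k+1}.$$
This proves the second condition in (6).

Since $E_k\le0$, equation (5) gives $u^k_{s_1}\ge E_k-4\log2\ge E_k-3$. Every entry in the first two columns of $q_{s_1}(\beta,u^k)$ is therefore at least $\beta\theta+E_k-3$. The minimizer's logit response exits with probability at least $1-2e^{3-\beta\theta}=1-o(1)$. A final use of (5) gives $w_{k+1}=20+o(1)$, which proves (6). ∎

## B Additional Material for Section 5

### B.1 Three Auxiliary Lemmas

The first lemma concerns one state. It bounds both the linearization error and the movement of the saddle point.

**Lemma B.1.** *Let $q'=(1+\delta)q+\ell$, where $\delta\ge0$ and $|\ell|\le1/4$. Let $(x,y)$ and $(x',y')$ be the saddle points of $f=f_s^q$ and $f'=f_s^{q'}$. With $\rho=x\otimes y$ and $\rho'=x'\otimes y'$,*
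$$|f'(x',y')-f'(x,y)|+\tfrac13h^2(\rho,\rho')\le\tfrac32\operatorname{Var}_\rho(\ell)+\delta L_s .$$

*Proof.* We first recall the Pythagorean inequality of Csiszár (1975). Suppose that $\nu$ minimizes $\phi=\text{affine}+\mathrm{KL}(\cdot\|\bar\nu)$ over a convex set containing $\hat\nu$. For $\nu_t=(1-t)\nu+t\hat\nu$,
$$\phi(\nu)\le\phi(\nu_t)=(1-t)\phi(\nu)+t\phi(\hat\nu)-(1-t)\mathrm{KL}(\nu\|\nu_t)-t\,\mathrm{KL}(\hat\nu\|\nu_t).$$
Drop the third term, divide by $t$, and let $t\downarrow0$. This gives $\phi(\hat\nu)\ge\phi(\nu)+\mathrm{KL}(\hat\nu\|\nu)$. Applying it to each player yields, for all feasible $\hat x,\hat y$,
$$f(\hat x,y)\le f(x,y)-\mathrm{KL}(\hat x\otimes y\|\rho),\qquad f(x,\hat y)\ge f(x,y)+\mathrm{KL}(x\otimes\hat y\|\rho). \tag{8}$$
The same inequalities hold for $f'$ at $(x',y')$.

Let $D=f'(x',y')-f'(x,y)$, $\rho_1=x'\otimes y$, and $\rho_2=x\otimes y'$. We have
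$$f'(\hat x,\hat y)=(1+\delta)f(\hat x,\hat y)-\delta c_s(\hat x,\hat y)+\langle\hat x\otimes\hat y,\ell\rangle,$$
and any two values of $c_s$ differ by at most $L_s$. Apply (8) for both $f$ and $f'$, passing first through $(x',y)$ and then through $(x,y')$. We obtain
$$D\le\langle\rho_1-\rho,\ell\rangle-\mathrm{KL}(\rho_1\|\rho)-\mathrm{KL}(\rho_1\|\rho')+\delta L_s,$$
$$-D\le\langle\rho_2-\rho,-\ell\rangle-\mathrm{KL}(\rho_2\|\rho)-\mathrm{KL}(\rho_2\|\rho')+\delta L_s .$$

Let $\bar\ell=\ell-\langle\rho,\ell\rangle$, so that $|2\bar\ell|\le1$. The Gibbs variational inequality and the bound $e^t\le1+t+\frac34t^2$ for $|t|\le1$ give
$$\langle\rho_i-\rho,\pm\ell\rangle-\tfrac12\mathrm{KL}(\rho_i\|\rho)\le\tfrac12\log\langle\rho,e^{\pm2\bar\ell}\rangle\le\tfrac32\operatorname{Var}_\rho(\ell).$$
The triangle inequality for $h$ and the bound $(a+b)^2\le\frac32a^2+3b^2$ give
$$\tfrac13h^2(\rho,\rho')\le\tfrac12\mathrm{KL}(\rho_i\|\rho)+\mathrm{KL}(\rho_i\|\rho').$$
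Substituting these into the bounds on $D$ and $-D$ proves the claim. ∎

For a pair $z$ and a vector $d$, let $V^z(d)_s$ be the variance of $\gamma\,p(s,a,b)^{\mathsf T}d$ when $(a,b)\sim\rho_s^z$.

**Lemma B.2.** *If $g=(I-\gamma P^z)d$, then $\|V^z(d)\|_z\le2\|d\|_\infty\|g\|_z$.*

*Proof.* By Jensen's inequality and $\gamma^2\le\gamma$,
$$V^z(d)\le\gamma P^zd^2-(\gamma P^zd)^2=\gamma P^zd^2-(d-g)^2\le-(I-\gamma P^z)d^2+2\|d\|_\infty|g| .$$
Multiply by the nonnegative matrix $G^z$ and drop the term $-d^2$. ∎

**Lemma B.3.** *For pairs $z,z'$, let $h_s=h(\rho^z_s,\rho^{z'}_s)$. If $\|h^2\|_z\le1/72$, then $\|g\|_{z'}\le2\|g\|_z$ for every $g$.*

*Proof.* By homogeneity, first consider $g\ge0$ with $\|g\|_z=1$. Then $w=G^zg$ has entries in $[0,1]$, and
$$(I-\gamma P^{z'})w=g+e,\qquad e=\gamma(P^z-P^{z'})w .$$

Fix $s$ and write $\rho=\rho_s^z$, $\rho'=\rho_s^{z'}$. Let $X$ be the array $\gamma\,p(s,a,b)^{\mathsf T}w$ minus its $\rho'$-mean. Then $|X|\le1$ and $e_s=\langle\rho-\rho',X\rangle$. Use the identity
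$$\rho-\rho'=(\sqrt\rho-\sqrt{\rho'})^2+2\sqrt{\rho'}(\sqrt\rho-\sqrt{\rho'})$$
and Cauchy–Schwarz to obtain
$$|e_s|\le h_s^2+2h_s\sqrt{V^{z'}(w)_s}\le9h_s^2+\tfrac18V^{z'}(w)_s .$$

Put $E=\|e\|_{z'}$ and $\kappa=\|h^2\|_{z'}$. Since $G^{z'}g=w-G^{z'}e$, we have $\|g\|_{z'}\le1+E$. Lemma B.2 then gives $\|V^{z'}(w)\|_{z'}\le2(1+2E)$. Hence $E\le9\kappa+\frac14+\frac E2$, or $E\le\frac12+18\kappa$. We conclude that, for every $g$,
$$\|g\|_{z'}\le\big(\tfrac32+18\kappa\big)\|g\|_z .$$
Taking $g=h^2$ gives $\kappa\le\frac1{48}+\frac\kappa4$. Thus $\kappa\le1/36$, and the factor above is at most $2$. ∎

### B.2 Proof of Lemma 5.2

Let $F=\mathfrak T_\beta u-u$, $u'=u^z_{\beta'}$, and $d=u'-(1+\delta)u$. We have
$$(I-\gamma P^z)u=\beta r^z+c^z-F,\qquad(I-\gamma P^z)u'=\beta'r^z+c^z .$$
Consequently,
$$g:=(I-\gamma P^z)d=(1+\delta)F+\eta r^z-\delta c^z .$$
By (1) and $|c^z|\le L$, we get $\|d\|_\infty\le\|g\|_z\le m$. Since $\Lambda\ge1$, the hypotheses give $m\le0.0141$.

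At each state,
$$q_s(\beta',u')=(1+\delta)q_s(\beta,u)+\ell_s,\qquad \ell_s(a,b)=\eta r(s,a,b)+\gamma\,p(s,a,b)^{\mathsf T}d .$$
Here $|\ell_s|\le2m\le1/4$. Let $W_s$ be the variance of $\ell_s$ under $\rho^z_s$. Since $r^2\le R|r|$,
$$W_s\le2\eta^2R\,\langle\rho_s^z,|r(s,\cdot,\cdot)|\rangle+2V^z(d)_s .$$
By (1) and Lemma B.2, $\|W\|_z\le2\eta^2R^2+4m^2\le6m^2$.

Let $z'=\mathfrak B_{\beta'}u'$, $F'=\mathfrak T_{\beta'}u'-u'$, and $h_s=h(\rho_s^z,\rho_s^{z'})$. Because $u'$ is the value of $z$, the number $u'_s$ equals the new stage objective at the old pair. Thus $F'_s$ is exactly the difference bounded in Lemma B.1, and
$$\big\|\,|F'|+\tfrac13h^2\big\|_z\le9m^2+\delta\Lambda<0.004 .$$
In particular, $\|h^2\|_z<0.012<1/72$. Lemma B.3 gives
$$\lambda(\beta',u')=\|F'\|_{z'}\le18m^2+2\delta\Lambda<0.008. \qquad ∎$$

### B.3 Proof of Proposition 5.3

Starting from $u_0=u$, apply the step (2) repeatedly at the fixed parameter $\beta$. Call the iterates $u_j$ and their decrements $\lambda_j$. Lemma 5.2 gives $\lambda_{j+1}\le18\lambda_j^2\le0.18\lambda_j$.

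Both $\|u_{j+1}-u_j\|_\infty$ and $\|\mathfrak T_\beta u_j-u_j\|_\infty$ are at most $\lambda_j$. Hence $u_j\to u_\beta^\star$. Since $u_1=u_\beta^{\pi,\sigma}$,
$$\|u_\beta^{\pi,\sigma}-u_\beta^\star\|_\infty\le\sum_{j\ge1}\lambda_j\le\frac{18\lambda^2}{0.82}\le22\lambda^2. \tag{9}$$
It follows that $\|u-u_\beta^\star\|_\infty\le\lambda+22\lambda^2\le2\lambda$.

Now restrict the minimizer to the single choice $\sigma(s)$ in each state, keeping the same costs. The proofs in Sections B.1 and B.2 remain valid: they use only convexity of the choice sets and do not require the references to be feasible. The pair $(\pi,\sigma)$ is still greedy at $u$, so the decrement is unchanged. The fixed point of the restricted model is $\max_{\pi'}u_\beta^{\pi',\sigma}$. Applying (9) to this model proves the left inequality. Restricting the maximizer to $\pi(s)$ proves the right inequality. ∎

### B.4 Proof of Theorem 5.1

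At $\beta_0=0$ and $u^0=0$, the reference pair is greedy and the residual is zero. Each increment has the form $t(1/R+\beta_k/\Lambda)$ with $0\le t\le1/500$. Lemma 5.2 with $\delta=t/\Lambda$ and $\eta=t/R$ shows inductively that
$$\lambda_k:=\lambda(\beta_k,u^k)\le1/100\qquad\text{for all }k .$$
Without the cap $1/\tau$, the schedule is
$$\beta_k=\frac\Lambda R\Big[\Big(1+\frac1{500\Lambda}\Big)^k-1\Big]\ge\frac\Lambda R\big(e^{k/(501\Lambda)}-1\big), \tag{10}$$
where we used $\log(1+t)\ge t/(1+t)$ and $\Lambda\ge1$.

*Part (i).* By (10), $\beta_k=1/\tau$ for all $k\ge K$. Lemma 5.2 then gives $18\lambda_{K+j}\le0.18^{2^j}$. Both $2\lambda_{K+j}$ and $22\lambda_{K+j}^2$ are therefore at most $2^{-2^j}$. Apply Proposition 5.3 and multiply by $\tau$.

*Part (ii).* Proposition 5.3 gives
$$u_{\beta_k}^{\pi,\sigma^k}-u_{\beta_k}^{\pi^k,\sigma}\le44\lambda_k^2\le1 .$$
Substitute $u_\beta^z=\beta v^z+C^2(z)-C^1(z)$ and use $C^1,C^2\ge0$. This proves the displayed inequality. Each increment is at least $1/(500R)$, which gives the stated bound on $\beta_k$.

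The numerator is at most $2\Lambda+1\le3\Lambda$. By (10), $\beta_k\ge3\Lambda/\epsilon$ whenever $k\ge501\Lambda\log(1+3R/\epsilon)$. Taking $\pi=\pi^k$ or $\sigma=\sigma^k$ gives the two saddle-point inequalities. ∎

## C Additional Material for Section 6

### C.1 Proof of Theorem 6.1

We use a resisting oracle in the sense of Nemirovski and Yudin (1983). We may assume that the algorithm makes exactly $k$ queries.

**The game.** There are layers $0,\dots,k+1$ and an absorbing state. Layer $0$ has two states, which pay $R$ and $0$ and then move to the absorbing state. All other rewards are zero. Layers $1,\dots,k$ have $2^{k+2}$ states each, and layer $k+1$ consists of the initial state. For $t\ge1$, transitions from layer $t$ lead to layer $t-1$. The reward bound $R$ holds for every choice of these transitions.

After $j$ queries, the adversary has:

- fixed all transitions out of layers $0,\dots,j$;
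- selected two distributions $\mu_j^+,\mu_j^-$ on layer $j$;
- retained a family $\mathcal F_t$ of $2^{k+2-j}$ distributions with disjoint supports on each layer $t$ with $j<t\le k$.

Initially, $\mu_0^+$ and $\mu_0^-$ are the point masses on the states paying $R$ and $0$, and each $\mathcal F_t$ consists of all point masses.

A *completion* is a game that has the fixed transitions, whose transitions into layer $j$ lie in $\operatorname{conv}\{\mu_j^+,\mu_j^-\}$, and whose transitions into each layer $t>j$ lie in $\operatorname{conv}\mathcal F_t$. We maintain that every answer given so far is correct in every completion.

**Halving.** Given a function $\phi$ on layer $t$, sort the members of $\mathcal F_t$ by their $\phi$-means and pair the lower half with the upper half. Each pair has a mixture whose mean equals a fixed median of these means. Replace each pair by that mixture. The family halves in size, its supports remain disjoint, and all its members now have the same $\phi$-mean.

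**Answering query $j+1$.** For an evaluation $(z,g)$, halve every retained family using $g$. For a backup $w$, halve every retained family using $w$, and let $z$ be the uniform pair.

Choose four members $\nu_1,\dots,\nu_4$ of $\mathcal F_{j+1}$. On the supports of $\nu_1$ and $\nu_2$, the maximizer's action decides the transition: one action leads to $\mu_j^+$ and the other to $\mu_j^-$. On the supports of $\nu_3$ and $\nu_4$, the minimizer's action decides in the same way. All other states in the layer lead to $\mu_j^+$.

Let $\omega_s$ be the probability that $z$ selects $\mu_j^+$ at state $s$. Assign the two actions so that $\omega_s\le1/2$ on the supports of $\nu_1,\nu_3$, and $\omega_s\ge1/2$ on the supports of $\nu_2,\nu_4$. Let $\mu_{j+1}^+$ be a mixture of $\nu_1,\nu_2$ under which $\omega$ has mean $1/2$. Define $\mu_{j+1}^-$ from $\nu_3,\nu_4$ in the same way.

These operations only shrink the set of completions, so earlier answers remain correct. The answer to a backup is now the same in every completion, because all transitions still allowed into a given layer have the same $w$-mean.

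For an evaluation, $w=G^zg$ is determined on layers $0,\dots,j+1$. On layer $j+1$,
$$w_s=g_s+\gamma\big[\omega_s\langle\mu_j^+,w\rangle+(1-\omega_s)\langle\mu_j^-,w\rangle\big].$$
The distributions $\mu_{j+1}^\pm$ have equal means of both $g$ and $\omega$, and hence equal means of $w$. On layer $j+2$, the vector $w$ is therefore $g$ plus a constant that does not depend on the completion. All members of each retained family have the same $g$-mean, so this property passes to every higher layer. The answer is again the same in all completions.

**The remaining uncertainty.** After $k$ queries, let the initial state lead to $\mu_k^+$ under all actions, or to $\mu_k^-$ under all actions. Both games are completions, so the algorithm returns the same estimate on them.

Let $v$ be their common value on layers $0,\dots,k$ at temperature $\tau\ge0$. Put $m_t^\pm=\langle\mu_t^\pm,v\rangle$ and $D_t=m_t^+-m_t^-$, so that $D_0=R$. A pure action costs $\tau\log2$, and a uniform action costs nothing. Hence
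$$m_{t+1}^+\ge\gamma m_t^+-\tau\log2,\qquad m_{t+1}^-\le\gamma m_t^-+\tau\log2 .$$
It follows that $D_{t+1}\ge\gamma D_t-2\tau$, and so
$$D_k\ge\gamma^k(R+2\tau H)-2\tau H .$$
The initial values of the two games differ by $\gamma D_k$.

If $\tau>0$ and the estimate is within $\tau$ on both games, then $D_k\le2\tau/\gamma\le4\tau$. Therefore,
$$k\log\frac1\gamma\ge\log\Big(1+\frac R{2\tau H}\Big)-\log\Big(1+\frac2H\Big).$$
Both $\log(1/\gamma)$ and $\log(1+2/H)$ are at most $2/H$, which proves the first claim. If $\tau=0$ and the estimate is within $\epsilon$ on both games, then $\gamma^{k+1}R\le2\epsilon$, which proves the second. ∎
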